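# Global stability of imputation algorithms for censored regression with unknown scale: how general can the errors be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with grouped and non-grouped responses when the errors have a known shape and an unknown scale. The model is fitted by unbiased M-estimating equations in which the scores of the grouped data are imputed by conditional means. For a positive real-analytic error density $f=e^{-V}$, we prove that equations of this type with a single solution on every nondegenerate data set exist if and only if

$$\int \left(4g'^2+5V''g^2\right)f\ \ge 0$$

for all smooth $g$ of compact support. In that case we construct the equations and show that a damped imputation and least-squares iteration reaches their solution from every starting point. The criterion is strictly weaker than log-concavity, the classical condition for maximum likelihood. Student errors satisfy it exactly when they have at least $(1+\sqrt5)/2$ degrees of freedom. We also examine the imputation of the first two moments. Among symmetric, positive, continuous densities of finite variance, it has a single equilibrium on every nondegenerate data set only for the normal and Student laws.

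*Keywords:* Global dynamics; Censored data; Imputation; Unknown scale; Monotone operator; Stein kernel

## 1. Introduction

This paper determines the error distributions for which an unbiased imputation algorithm for censored regression can always have a single, globally attracting equilibrium when the scale is estimated along with the coefficients.

With normal errors, the EM algorithm [1,5] imputes the first two conditional moments of each grouped response and then performs a least-squares fit. Several authors have sought to keep this simplicity under general errors. Rivero, Castillo, Zufiria and Valdés [16] impute conditional modes and prove that the resulting system is a contraction for any symmetric unimodal density, provided that the non-grouped data have a design of full rank. Conditional medians and means are used in [2,17]. The modal step needs no scale, but its estimating equation is biased in general, while conditional means do depend on the scale. Algorithms which also estimate the scale appear in [19] for normal errors and in [18] for log-concave errors. Imputation of general estimating functions is treated in [8,10].

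When the scale is unknown, the available uniqueness theory rests on concavity of the log-likelihood. This was found by Olsen [14] for normal errors and by Pratt [15] and Burridge [4] for log-concave errors; existence is treated in [20]. Heavy tails and multiple modes are excluded, and we know of no uniqueness theorem that covers them for arbitrary grouping. For complete data, convex substitutes for a non-concave likelihood are studied in [6,9].

Our main result concerns all the unbiased equations described in Section 2, whether or not they come from an objective function. Let $f=e^{-V}$ be positive and real-analytic. Equations with a unique solution on every admissible (that is, nondegenerate) data set exist if and only if

$$\int_{\mathbb R}\left(4g'^2+5V''g^2\right)f\,dt\ \ge 0\qquad\text{for all }g\in C_c^\infty(\mathbb R). \tag{1}$$

If the coefficient 5 is replaced by 4, every such density satisfies the inequality. Requiring it for arbitrarily large coefficients amounts to log-concavity. The exact boundary lies strictly between these two cases.

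The remaining sections are arranged as follows. Section 2 introduces the model and the equations. Section 3 shows that uniqueness forces the equations to have an explicit form. Section 4 proves the converse, together with global convergence and consistency. Criterion (1) is established in Section 5 and applied in Section 6. Section 7 contains final comments.

## 2. The model and the imputation equations

Consider the model

$$z_i=a^{\mathrm T}x_i+\sigma\nu_i,\qquad i=1,\dots,n,$$

where $a\in\mathbb R^m$ and $\sigma>0$ are unknown and the first coordinate of each $x_i$ is 1. The errors have a known density $f$, continuous and positive on $\mathbb R$, with distribution function $F$. Let $X$ be the matrix with rows $x_i^{\mathrm T}$.

We observe a set $D_i$ containing $z_i$. For a grouped datum, $D_i$ is an interval with limits $l_i<u_i$, at least one of them finite. For a non-grouped datum, $D_i=\{z_i\}$ and $l_i=u_i=z_i$.

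A data set is *admissible* if some $D_i$ is bounded and the system

$$\tau\ge0,\qquad \tau l_i\le\gamma^{\mathrm T}x_i\le\tau u_i\quad(i=1,\dots,n) \tag{2}$$

has only the solution $(\gamma,\tau)=0$. Inequalities with an infinite limit are omitted. This is the usual exclusion of perfect fits and separated samples (compare [20]), and it implies that $X$ has rank $m$. It holds, for example, if the non-grouped data have a design of full rank and cannot be fitted exactly.

A *rule* is a pair $(\psi,\chi)$ of continuous, linearly independent, $f$-integrable functions with $E\psi(\nu)=E\chi(\nu)=0$. For a function $h$, put $\bar h(J)=E[h(\nu)\mid\nu\in J]$ if $J$ is an interval, and $\bar h(\{t\})=h(t)$. The equations of the rule are

$$\sum_{i=1}^n x_i\,\bar\psi(J_i)=0,\qquad \sum_{i=1}^n\bar\chi(J_i)=0,\qquad J_i=\frac{D_i-a^{\mathrm T}x_i}{\sigma}. \tag{3}$$

Their solutions are the equilibria of the algorithm that alternately imputes and refits. The rule $(t,\,t^2-1)$ imputes two moments, and the rule $(V',\,tV'-1)$ gives the likelihood equations.

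The use of conditional means is forced by unbiasedness. Suppose that a score $\Psi(J)$ has mean zero when nothing is grouped, and also when only the interval $J$ is grouped. Subtracting the two expectations gives $P(\nu\in J)\Psi(J)=\int_J\Psi(\{t\})f(t)\,dt$.

Because of the intercept, $(\psi,\chi)$ and $(c\psi,\,c_1\chi+c_0\psi)$ have the same solutions when $cc_1\ne0$. We call such rules *equivalent*. Define

$$K(t)=\int_t^\infty\psi f,\qquad L(t)=\int_t^\infty\chi f,\qquad \kappa=K/f .$$

For $\psi(t)=t$, the function $\kappa$ is the Stein kernel of $f$ [21]. A rule is *canonical* if

$$\kappa>0\qquad\text{and}\qquad\chi(t)=t\psi(t)-\kappa(t). \tag{4}$$

In that case $(tK)'=-\chi f$, so $tK-L$ is constant. Since $L(\pm\infty)=0$ and $tK$ has the sign of $t$, the constant is zero. Hence

$$L(t)=tK(t)\longrightarrow0\qquad(|t|\to\infty). \tag{5}$$

The decisive condition will be

$$\left(\sqrt{\kappa(t)}-\sqrt{\kappa(s)}\right)^2\le(\psi(t)-\psi(s))(t-s)\qquad\text{for all }s,t. \tag{6}$$

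We say that (6) holds *strictly* if the inequality is strict whenever $s\neq t$. For $r>0$, put

$$Q(s,t,r)=(\psi(t)-\psi(s))(t-s)+(r-1)\kappa(s)+(r^{-1}-1)\kappa(t).$$

If $\kappa\ge0$, then

$$Q(s,t,r)=(\psi(t)-\psi(s))(t-s)-\left(\sqrt{\kappa(t)}-\sqrt{\kappa(s)}\right)^2+\left(\sqrt{r\kappa(s)}-\sqrt{\kappa(t)/r}\right)^2. \tag{7}$$

The last square has infimum zero over $r$, so (6) is equivalent to $Q\ge0$.

## 3. Explicit form of the rules with a single equilibrium

We first need a way of producing data sets with two prescribed solutions.

**Lemma 1.** *Let $\Omega$ be a connected open subset of a Euclidean space and let $H:\Omega\to\mathbb R^N$ be of class $C^1$. Suppose that no $\lambda\ne0$ satisfies $\lambda^{\mathrm T}H\ge0$ on $\Omega$. Then every vector of $\mathbb R^N$ is a finite sum of values of $H$.*

**Proof.** Let $\Sigma$ be the set of such sums, including the empty one. The convex cone generated by $H(\Omega)$ lies in no closed half-space, so it is $\mathbb R^N$. Finitely many values of $H$ already generate it. Rounding coefficients to integers shows that every vector is within a fixed distance $R$ of $\Sigma$.

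No function $\lambda^{\mathrm T}H$ with $\lambda\ne0$ is constant. The partial derivatives of $H$, taken at all points of $\Omega$, therefore span $\mathbb R^N$. Thus $(\omega_1,\dots,\omega_N)\mapsto\sum_jH(\omega_j)$ is a submersion somewhere, and $\Sigma$ contains a ball $B(c,\varepsilon)$. It then contains $B(kc,k\varepsilon)$ for each positive integer $k$.

Given $v$, choose $k>R/\varepsilon$ and $w\in\Sigma$ with $\|v-kc-w\|\le R$. Then $v-w\in\Sigma$, so $v\in\Sigma$. □

**Theorem 1.** *Suppose that (3) has at most one solution for every admissible data set with $m=2$. Then the rule is equivalent to a canonical rule satisfying (6).*

**Proof.** Write $x=(1,y)$ and fix $r>0$ with $r\ne1$. At the two parameter values

$$(a,\sigma)=((0,0),1)\qquad\text{and}\qquad(a,\sigma)=((0,1/r),1/r),$$

an observation $D$ is standardized to $J=D$ and $J^*=rD-y$, respectively. Set

$$H(y,D)=\left(\bar\psi(J),\ y\bar\psi(J),\ \bar\chi(J),\ \bar\psi(J^*),\ y\bar\psi(J^*),\ \bar\chi(J^*)\right).$$

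On bounded intervals, $H$ is a $C^1$ function of $(y,l,u)$ with $l<u$.

Any data set containing the exact observations $(y,z)=(0,0),(0,1),(1,0)$ is admissible. If Lemma 1 applied, we could add bounded intervals to these three observations until the values of $H$ summed to zero. Both parameter values would then solve (3). Hence there is a $\lambda\in\mathbb R^6\setminus\{0\}$ with

$$\lambda^{\mathrm T}H(y,D)\ge0. \tag{8}$$

By taking limits, (8) also holds for points and half-lines.

Consider the two half-lines with endpoint $\alpha$, and put $\alpha^*=r\alpha-y$. The pair $(\alpha,\alpha^*)$ ranges over $\mathbb R^2$. Define

$$A=(\lambda_1+\lambda_2y)K(\alpha)+\lambda_3L(\alpha),\qquad B=(\lambda_4+\lambda_5y)K(\alpha^*)+\lambda_6L(\alpha^*).$$

Then (8) gives

$$\frac{A}{1-F(\alpha)}+\frac{B}{1-F(\alpha^*)}\ \ge\ 0\ \ge\ \frac{A}{F(\alpha)}+\frac{B}{F(\alpha^*)}. \tag{9}$$

Eliminating $B$ yields $(\alpha-\alpha^*)A\ge0$, and eliminating $A$ yields $(\alpha^*-\alpha)B\ge0$. By continuity, $A=B=0$ when $\alpha=\alpha^*$. That is, for all $t$,

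$$\begin{aligned}(\lambda_1+\lambda_2(r-1)t)K(t)+\lambda_3L(t)&=0,\\ (\lambda_4+\lambda_5(r-1)t)K(t)+\lambda_6L(t)&=0.\end{aligned} \tag{10}$$

Subtracting these identities from the definitions of $A$ and $B$ gives

$$A=\lambda_2(\alpha-\alpha^*)K(\alpha),\qquad B=r\lambda_5(\alpha-\alpha^*)K(\alpha^*).$$

In particular $\lambda_2K\ge0$. Divide (9) by $\alpha-\alpha^*>0$ and let $\alpha^*\uparrow\alpha$ at a point where $K(\alpha)\ne0$. This gives $\lambda_2+r\lambda_5=0$.

The functions $K$ and $L$ are linearly independent. If $\lambda_2=0$, then $\lambda_5=0$, and (10) forces $\lambda=0$. So $\lambda_2\ne0$, and then $\lambda_3\ne0$ because $K\not\equiv0$. Consequently $K$ does not change sign, and

$$L(t)=(c_0+c_1t)K(t)\qquad\text{with }c_1\ne0. \tag{11}$$

After passing to an equivalent rule, we have $K\ge0$ and $L=tK$. Differentiation gives $\chi=t\psi-\kappa$.

Now repeat the argument for this new rule and an arbitrary $r\neq1$. We have $\lambda_2>0$ and may normalize $\lambda_2=1$. Then $\lambda_5=-1/r$, and (10) determines

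$$\lambda=\left(0,\ 1,\ 1-r,\ 0,\ -1/r,\ 1-1/r\right).$$

For $D=\{s\}$ and $y=rs-t$, inequality (8) becomes $Q(s,t,r)\ge0$. This holds for all $r\ne1$, so (7) gives (6).

Finally, (6) makes $\psi$ nondecreasing. It has mean zero and is not identically zero, so $K>0$ everywhere. □

**Remark.** The failure of (11) produces a false solution even in the population. Let the first parameter value be the true one, and record only whether $z>\alpha$. The last three components of $H$ then have expectation

$$\left(\frac{1-F(\alpha)}{1-F(\alpha^*)}-\frac{F(\alpha)}{F(\alpha^*)}\right)\left(K(\alpha^*),\ yK(\alpha^*),\ L(\alpha^*)\right).$$

If these vectors lie in a closed half-space through the origin, the second identity in (10) follows, and hence (11). Otherwise they generate $\mathbb R^3$ as a cone. The expected equations then vanish at the false parameter for some finitely supported distribution of $(y,\alpha)$. Its support may include any prescribed finite set, so the model can be kept identifiable.

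## 4. Global stability analysis

Throughout this section the rule is canonical. We use the coordinates of [14],

$$\theta=(\gamma,\tau)=(a/\sigma,\,1/\sigma)\in\Theta=\mathbb R^m\times(0,\infty),$$

in which $J_i=\tau D_i-\gamma^{\mathrm T}x_i$. Equations (3) are equivalent to $G(\theta)=0$, where

$$G=\sum_iG_i,\qquad G_i(\theta)=\left(-x_i\bar\psi(J_i),\ \frac{\bar\chi(J_i)+\gamma^{\mathrm T}x_i\,\bar\psi(J_i)}{\tau}\right).$$

Fix an observation and omit its index from $x_i$, $D_i$ and $J_i$. For a vector $\delta=(\delta_\gamma,\delta_\tau)$, let $e(z)=\delta_\tau z-\delta_\gamma^{\mathrm T}x$. From (4) and (5),

$$\delta^{\mathrm T}G_i(\theta)=\begin{cases}\psi(s)e(z)-\kappa(s)\,\delta_\tau/\tau&\text{if }D=\{z\},\ J=\{s\},\\[2mm] \dfrac{K(\alpha)e(l)-K(\beta)e(u)}{F(\beta)-F(\alpha)}&\text{if }J\text{ has limits }\alpha<\beta.\end{cases} \tag{12}$$

Terms at infinite limits are absent. For a bounded interval $J$ and $h\in C^1[\alpha,\beta]$, integration of $(Kh)'$ gives

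$$\frac{K(\alpha)h(\alpha)-K(\beta)h(\beta)}{F(\beta)-F(\alpha)}=E[\psi(\nu)h(\nu)-\kappa(\nu)h'(\nu)\mid\nu\in J]. \tag{13}$$

The field $G$ need not be a gradient. The next lemma takes the place of the concavity theorem of [4,15]. Its proof borrows the monotone transport used for inequalities of Prékopa type [13].

**Lemma 2.** *Assume that (6) holds strictly. For all $\theta,\theta^*\in\Theta$,*

$$\Delta_i:=(\theta^*-\theta)^{\mathrm T}\left(G_i(\theta^*)-G_i(\theta)\right)\ge0.$$

*Equality implies that the standardized sets $J$ and $J^*$ coincide. If $D$ is bounded, it also implies $\tau=\tau^*$.*

**Proof.** Apply (12) with $\delta=\theta^*-\theta$. Then $e(z)$ is the change in the standardized value of $z$.

If $J=\{s\}$ and $J^*=\{s^*\}$, we obtain $\Delta_i=Q(s,s^*,\tau^*/\tau)$. The assertions follow from (7).

If $J$ and $J^*$ are half-lines with finite limits $c$ and $c^*$, then

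$$\Delta_i=(c^*-c)\left(\bar\psi(J^*)-\bar\psi(J)\right).$$

Since $\psi$ is strictly increasing, its conditional mean is strictly increasing in the finite limit. The assertions follow again.

Finally, suppose that $J$ and $J^*$ are bounded intervals. Let $T:[\alpha,\beta]\to[\alpha^*,\beta^*]$ be the increasing map which carries the conditional law of $\nu$ on $J$ to its conditional law on $J^*$. It is a $C^1$ diffeomorphism, because $f$ is continuous and positive.

The function $T(s)-s$ takes the values $e(l)$ and $e(u)$ at the ends of $J$. The function $t-T^{-1}(t)$ takes the same values at the ends of $J^*$. We use these two functions in (13) and substitute $t=T(s)$ in the second expectation. By (12),

$$\begin{aligned}\delta^{\mathrm T}G_i(\theta)&=E\left[\psi(\nu)(T(\nu)-\nu)-\kappa(\nu)(T'(\nu)-1)\mid\nu\in J\right],\\ \delta^{\mathrm T}G_i(\theta^*)&=E\left[\psi(T(\nu))(T(\nu)-\nu)-\kappa(T(\nu))(1-1/T'(\nu))\mid\nu\in J\right].\end{aligned}$$

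Therefore

$$\Delta_i=E\left[Q(\nu,T(\nu),T'(\nu))\mid\nu\in J\right]\ge0.$$

Equality forces $T$ to be the identity. Then $J=J^*$, and comparison of their lengths gives $\tau=\tau^*$. □

**Lemma 3.** *If functions $\kappa>0$ and $\psi$ satisfy (6), then $t-\kappa(t)/\psi(t)$ is nondecreasing on $\{\psi>0\}$. If they belong to a canonical rule, then $\chi(t)-c|\psi(t)|\to\infty$ as $|t|\to\infty$, for every constant $c$.*

**Proof.** Let $s<t$ and $\psi(s)>0$. By (6) and the Cauchy–Schwarz inequality,

$$\sqrt{\kappa(t)}\le\sqrt{\kappa(s)}+\sqrt{(t-s)(\psi(t)-\psi(s))}\le\sqrt{\left(\frac{\kappa(s)}{\psi(s)}+t-s\right)\psi(t)}.$$

This proves the first assertion.

For a canonical rule, $\psi$ is nondecreasing and eventually positive, so $\chi/\psi$ is eventually nondecreasing. Suppose that this ratio stays below a constant $C$. Then

$$((t-C)K)'=-(\chi-C\psi)f\ge0$$

for large $t$, which contradicts (5) and $K>0$. Hence $\chi/\psi\to\infty$, and the claim at $+\infty$ follows. Reflection gives the claim at $-\infty$. □

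**Theorem 2.** *Let the rule be canonical and satisfy (6) strictly. Suppose that some $D_i$ is bounded and that $X$ has rank $m$. Then (3) has at most one solution. It has a solution if and only if the data set is admissible.*

**Proof.** Suppose that $\sum_i\Delta_i=0$. By Lemma 2, the bounded observation gives $\tau=\tau^*$, and then the whole sample gives $X\gamma=X\gamma^*$. Thus

$$(\theta^*-\theta)^{\mathrm T}(G(\theta^*)-G(\theta))>0\qquad(\theta\ne\theta^*), \tag{14}$$

which proves uniqueness.

If $\delta\ne0$ solves (2), then (12) gives $\delta^{\mathrm T}G\le0$ throughout $\Theta$. A zero $\hat\theta$ of $G$ would contradict (14) at the pair $\hat\theta,\hat\theta+\delta$. So admissibility is necessary.

Assume now that the data are admissible. Put $\theta^\circ=(0,1)$ and $R_i(\theta)=(\theta-\theta^\circ)^{\mathrm T}G_i(\theta)$. For bounded $D$, write $z(s)=(s+\gamma^{\mathrm T}x)/\tau$. Equations (12) and (13), with $h(s)=s-z(s)$, give

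$$R_i=E\left[\chi(\nu)-z(\nu)\psi(\nu)+\kappa(\nu)/\tau\mid\nu\in J\right]\ \ge\ \overline{(\chi-c|\psi|)}(J)+\bar\kappa(J)/\tau, \tag{15}$$

where $c=\max(|l|,|u|)$. For $D=(l,\infty)$, we have

$$R_i=\frac{(\alpha-l)K(\alpha)}{1-F(\alpha)}.$$

This tends to $0$ as $\alpha\to-\infty$, by (5), and to $\infty$ as $\alpha\to\infty$. Left half-lines are symmetric.

Together with Lemma 3, these formulas show that every $R_i$ is bounded below. They also show that $R_i\to\infty$ if the lower limit $\alpha_i$ of $J_i$ tends to $+\infty$, or if its upper limit $\beta_i$ tends to $-\infty$.

The function $\max_i\max(\alpha_i,-\beta_i)$ is continuous and positively homogeneous in $\theta$. By admissibility, it is positive on $\{\|\theta\|=1,\ \tau\ge0\}$. Hence $\sum_iR_i\to\infty$ as $\|\theta\|\to\infty$. By (15), the same happens if $\theta$ stays bounded and $\tau\to0$.

For large $N$, it follows that $(\theta-\theta^\circ)^{\mathrm T}G(\theta)>0$ on the boundary of

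$$C_N=\{\|\theta\|\le N,\ \tau\ge1/N\}.$$

Let $\Pi$ be the projection onto $C_N$. By Brouwer's theorem, $\theta\mapsto\Pi(\theta-G(\theta))$ has a fixed point $\hat\theta$. It satisfies $(\hat\theta-\theta^\circ)^{\mathrm T}G(\hat\theta)\le0$, so it is interior to $C_N$. Therefore $G(\hat\theta)=0$. □

We now describe the algorithm. Fix $\mu>0$, let $M=\operatorname{diag}(X^{\mathrm T}X,\mu)$, and write $\|v\|_M^2=v^{\mathrm T}Mv$. The correction $p(\theta)=-M^{-1}G(\theta)$ is obtained in two steps.

- (Imputation step) Compute $\bar\psi(J_i)$ and $\bar\chi(J_i)$ for all $i$.
- (OLS step) Regress the values $\bar\psi(J_i)$ on $X$. The fitted coefficients are the first $m$ components of $p(\theta)$. The last component is $-(\mu\tau)^{-1}\sum_i[\bar\chi(J_i)+\gamma^{\mathrm T}x_i\bar\psi(J_i)]$.

When $\psi(t)=t$, adding this correction to $\gamma$ at fixed $\tau$ is ordinary mean imputation followed by least squares. We damp the corrections by the extragradient device of Korpelevich [12], with adaptive steps in the manner of [11].

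*Initialization.* Take any $\theta_0\in\Theta$.

*Iteration.* Given $\theta_k$, put

$$\tilde\theta_k=\theta_k+\rho\,p(\theta_k),\qquad\theta_{k+1}=\theta_k+\rho\,p(\tilde\theta_k). \tag{16}$$

Here $\rho$ is the largest of $1,\frac12,\frac14,\dots$ for which both points belong to $\Theta$ and

$$\|p(\tilde\theta_k)-p(\theta_k)\|_M\le\tfrac12\|p(\theta_k)\|_M.$$

Such a value exists because $p$ is continuous.

**Theorem 3.** *Let the rule be canonical and satisfy (6) strictly. For every admissible data set and every $\theta_0\in\Theta$, the sequence (16) converges to the unique zero $\hat\theta$ of $G$.*

**Proof.** Expanding the squares and using (14), we obtain

$$\begin{aligned}\|\theta_{k+1}-\hat\theta\|_M^2-\|\theta_k-\hat\theta\|_M^2&=-2\rho(\tilde\theta_k-\hat\theta)^{\mathrm T}G(\tilde\theta_k)+\|\theta_{k+1}-\tilde\theta_k\|_M^2-\|\tilde\theta_k-\theta_k\|_M^2\\&\le-\tfrac34\|\tilde\theta_k-\theta_k\|_M^2.\end{aligned}$$

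Thus the distance to $\hat\theta$ is nonincreasing, and $\tilde\theta_k-\theta_k\to0$.

A bounded observation contributes $E[z(\nu)\psi(\nu)\mid\nu\in J]-\bar\kappa(J)/\tau$ to the last component of $G$. On bounded subsets of $\Theta$, a half-line contributes a bounded amount. The last component of $G$ is therefore negative on such a subset when $\tau$ is small enough.

If $\tau_k\to0$, then $\tilde\tau_k\to0$ as well, and (16) would give $\tau_{k+1}>\tau_k$ for all large $k$. This is impossible, so the sequence has a cluster point $\theta^*\in\Theta$.

Suppose that $p(\theta^*)\ne0$. By continuity, a fixed positive step passes the test throughout a neighbourhood of $\theta^*$. This contradicts $\tilde\theta_k-\theta_k\to0$. Hence $\theta^*=\hat\theta$, and monotonicity of the distance gives convergence. □

**Theorem 4.** *Let the rule be canonical and satisfy (6) strictly. Suppose that $D_i$ is the cell containing $z_i$ in a partition $\mathcal P_i$ of $\mathbb R$ into points and intervals. Let $(x_i,\mathcal P_i,\nu_i)$ be independent and identically distributed, with $\nu_i$ independent of $(x_i,\mathcal P_i)$. Assume that $E\|x_1\|<\infty$ and that*

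$$P(D_1\text{ is bounded and }v^{\mathrm T}x_1\ne0)>0\qquad\text{for all }v\ne0.$$

*Then, almost surely, the data are admissible for all large $n$, and the solution of (3) converges to the true parameter.*

**Proof.** Let $\theta^\dagger$ be the true parameter. At this value, $\bar\psi(J_i)$ and $\bar\chi(J_i)$ are conditional expectations of $\psi(\nu_i)$ and $\chi(\nu_i)$. Hence $EG_i(\theta^\dagger)=0$, and $n^{-1}G(\theta^\dagger)\to0$ almost surely.

On a small sphere about $\theta^\dagger$, consider

$$Y_i(\theta)=\min\left\{1,\ (\theta-\theta^\dagger)^{\mathrm T}(G_i(\theta)-G_i(\theta^\dagger))\right\}.$$

By Lemma 2 and the hypothesis, these continuous functions take values in $[0,1]$ and have positive expectation at each point of the sphere. The uniform law of large numbers gives $(\theta-\theta^\dagger)^{\mathrm T}G(\theta)>0$ on the whole sphere for large $n$.

The Brouwer argument of Theorem 2 now provides a zero inside the sphere. Eventually some $D_i$ is bounded and $X$ has rank $m$, so Theorem 2 gives uniqueness and admissibility. Finally, let the radius tend to zero along a sequence. □

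**Remarks.** (i) The likelihood equations correspond to $\kappa\equiv1$. Condition (6) then reduces to log-concavity, the assumption of [4,15].

(ii) By Theorem 1 and Lemma 3, every rule with bounded $\chi$ has two solutions on some admissible data set, whatever $f$ may be. This includes the imputed version of Huber's Proposal 2 [9].

(iii) The density $f$ is stationary for the diffusion with drift $-\psi$ and noise coefficient $\sqrt{2\kappa}$. Condition (6) is the familiar condition that two copies driven by the same noise do not separate in mean square. Related Schrödinger operators occur in the study of such diffusions [3].

## 5. Characterization of the error distributions

In this section $f=e^{-V}$, with $V$ real-analytic on $\mathbb R$. Since $K'=-\psi f$, every rule satisfies

$$\psi=\kappa V'-\kappa'. \tag{17}$$

We first remove the distinction between (6) and its strict form.

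**Lemma 4.** *A canonical rule that satisfies (6) satisfies it strictly.*

**Proof.** Put $w=\sqrt\kappa$ and suppose that equality holds at $s<t$. For $s<v<t$,

$$\begin{aligned}|w(t)-w(s)|&\le|w(v)-w(s)|+|w(t)-w(v)|\\&\le\sqrt{(\psi(v)-\psi(s))(v-s)}+\sqrt{(\psi(t)-\psi(v))(t-v)}\\&\le\sqrt{(\psi(t)-\psi(s))(t-s)}.\end{aligned}$$

All three inequalities are equalities. Hence, on $[s,t]$, the function $w$ is affine with some slope $c$, and $\psi$ is affine with slope $c^2$.

By (17) and analyticity, the affine extensions of these functions satisfy $\psi+2cw=w^2V'$ on all of $\mathbb R$. If $c\ne0$, the right side has a double zero, while the left side has slope $3c^2$. If $c=0$, then $V'$ is constant and $f$ is not integrable. Both cases are impossible. □

The rule will be constructed from a differential inequality. The next lemma ensures that it is unbiased.

**Lemma 5.** *Let $\kappa>0$ be of class $C^2$. Define $\psi$ by (17), and set $\chi=t\psi-\kappa$ and $K=\kappa f$. Suppose that*

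$$\psi'\ge\frac{\kappa'^2}{4\kappa} \tag{18}$$

*and that the integral of $K^{-1}\kappa^{-3/2}$ diverges at both $+\infty$ and $-\infty$. Then $(\psi,\chi)$ is a canonical rule satisfying (6).*

**Proof.** Inequality (6) follows from (18) by Cauchy–Schwarz. We have $K'=-\psi f$ and $(tK)'=-\chi f$. It suffices to prove that these derivatives are integrable and that $tK\to0$ at both ends. Linear independence then follows from that of $K$ and $tK$. By reflection, we need only consider $+\infty$.

Suppose that $\psi\le0$ everywhere. Then $K$ is nondecreasing, and (6) gives $\kappa(t)\le C(1+t)$ for $t\ge0$. Thus $f=K/\kappa$ is not integrable. Consequently $\psi>0$ on some half-line $[t_0,\infty)$.

Put $c_0=t_0-\kappa(t_0)/\psi(t_0)$. By the first part of Lemma 3, $\chi-c_0\psi\ge0$ on this half-line. Both $K$ and $(t-c_0)K$ are therefore positive and nonincreasing there. This proves the required integrability. It also shows that $K\to0$ and that $tK$ has a finite limit $\ell\ge0$.

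To prove that $\ell=0$, introduce $W_\pm=\psi\,\kappa^{\pm1/2}K^{-1/4}$. Since $K'/K=-\psi/\kappa$, inequality (18) gives

$$(\log W_\pm)'=\frac{\psi'}{\psi}\pm\frac{\kappa'}{2\kappa}+\frac{\psi}{4\kappa}\ \ge\ \frac{(\kappa'\pm\psi)^2}{4\kappa\psi}\ \ge\ 0.$$

Suppose that $\ell>0$, and let $c,C$ denote positive constants that may change from line to line. Then

$$\int_u^{2u}\frac\psi\kappa=\log\frac{K(u)}{K(2u)}\longrightarrow\log2<1.$$

So, for large $u$, there is a point of $[u,2u]$ where $\kappa\ge u\psi$. At that point, $W_-\ge c$ gives $\psi\ge c(u\psi)^{1/2}u^{-1/4}$. Hence, at the same point,

$$\psi\ge cu^{1/2},\qquad\kappa\ge cu^{3/2},\qquad W_+\ge cu^{3/2}.$$

Since $W_+$ is nondecreasing, $W_+(2u)\ge cu^{3/2}$. Therefore $W_+\ge cK^{-3/2}$ for all large $t$, and

$$\frac1{K\kappa^{3/2}}=\frac{\psi}{\kappa}\,\frac1{W_+K^{5/4}}\le CK^{1/4}\frac\psi\kappa=-4C\left(K^{1/4}\right)'.$$

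The right side is integrable at $+\infty$, contrary to the hypothesis. □

We can now prove the main result.

**Theorem 5.** *Let $f=e^{-V}$ be a probability density, with $V$ real-analytic on $\mathbb R$. The following statements are equivalent.*

(a) *For some rule, (3) has at most one solution on every admissible data set with $m=2$.*

(b) *Inequality (1) holds.*

(c) *For some canonical rule, (3) has exactly one solution on every admissible data set, in every dimension, and (16) converges to it from every initial point.*

*The rules with property (a) are exactly those equivalent to a canonical rule satisfying (6). Each of them is strongly consistent under the sampling assumptions of Theorem 4.*

**Proof.** The last two assertions follow from Theorems 1, 2 and 4 and Lemma 4. Clearly (c) implies (a).

*(a) implies (b).* By Theorem 1, we may assume that the rule is canonical and satisfies (6). Then $\kappa$ is of class $C^1$, the function $\psi$ is nondecreasing, and (18) holds almost everywhere. Hence $d\psi\ge\kappa'^2(4\kappa)^{-1}dt$ as measures.

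Put $q=\kappa'/\kappa$, so that $\psi=\kappa(V'-q)$. Integrate the inequality against $g^2f/\kappa$ and integrate by parts:

$$\frac14\int q^2g^2f\ \le\ -\int\psi\left(\frac{g^2f}{\kappa}\right)'=\int\left[(V'^2-q^2)g^2-2(V'-q)gg'\right]f.$$

Integration of $(V'g^2f)'$ shows that $\int(V'^2g^2-2V'gg')f=\int V''g^2f$. Therefore

$$\int V''g^2f\ \ge\ \int\left(\tfrac54q^2g^2-2qgg'\right)f\ \ge\ -\frac45\int g'^2f,$$

which is (1).

*(b) implies (c).* Consider the linear equation

$$(f\phi')'=\tfrac54V''f\phi. \tag{19}$$

It has a positive solution, by the classical disconjugacy argument [7, Chapter XI], which we recall.

By approximation, (1) extends to Lipschitz functions of compact support. Suppose that a nontrivial solution of (19) has two zeros. Its restriction to the interval between them, extended by zero, makes the quadratic form in (1) vanish. This function minimizes the form, so it is a weak solution of (19) on $\mathbb R$ and is of class $C^1$. It has a double zero, which contradicts uniqueness for the initial value problem.

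Consequently, there is a solution $\phi_N$ that vanishes at $-N$, is positive on $(-N,\infty)$ and satisfies $\phi_N(0)+|\phi_N'(0)|=1$. A subsequence converges to a nontrivial nonnegative solution $\phi_0$. This solution is positive, since any zero would be double.

Next, put

$$\xi(t)=\int_0^t\frac{ds}{f(s)\phi_0(s)^2},$$

and let $(\xi_-,\xi_+)$ be its range. Define $h(\xi)$ as the square root of the product of the distances from $\xi$ to those endpoints $\xi_\pm$ which are finite. If neither is finite, take $h=1$. In every case $h$ is smooth, positive and concave, and $\int d\xi/h^2$ diverges at both ends.

The function $\phi=\phi_0\,h(\xi)$ satisfies

$$(f\phi')'-\tfrac54V''f\phi=\frac{h''(\xi)}{f\phi_0^3}\le0.$$

Set $\kappa=\phi^{4/5}$ and $K=\kappa f$, and define $\psi$ by (17). Direct differentiation gives

$$\psi'-\frac{\kappa'^2}{4\kappa}=\frac45\,\kappa^{-1/4}\left(\tfrac54V''\phi+V'\phi'-\phi''\right)\ge0.$$

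Moreover,

$$\frac{dt}{K\kappa^{3/2}}=\frac{dt}{f\phi^2}=\frac{d\xi}{h^2}.$$

Lemma 5 now yields a canonical rule satisfying (6), and Lemma 4 makes (6) strict. Theorems 2 and 3 give (c). □

## 6. Some examples

We begin with the standard heavy-tailed family.

**Corollary 1.** *Student errors with $d>0$ degrees of freedom satisfy the conditions of Theorem 5 if and only if*

$$d\ge\frac{1+\sqrt5}{2}.$$

*In that case, with the scale chosen so that $f\propto(1+t^2)^{-(d+1)/2}$, a suitable rule is*

$$\psi(t)=(d+1-2b)\,t(1+t^2)^{b-1},\qquad\chi(t)=t\psi(t)-(1+t^2)^b, \tag{20}$$

*where $b=\left(d+2-\sqrt{d^2-d-1}\right)/5$.*

**Proof.** The substitution $g=w/\sqrt f$ turns the left side of (1) into

$$\int\left[4w'^2+(V'^2+3V'')w^2\right]dt.$$

Here $t^2(V'^2+3V'')\to(d+1)(d-2)$ as $t\to\infty$. Take $w(t)=\sqrt t\,k(\log t)$ for $t>0$ and $w=0$ otherwise, with $k$ supported far to the right. The integral becomes

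$$\int\left[4k'^2+(d^2-d-1+o(1))k^2\right].$$

If $d^2-d-1<0$, a sufficiently wide and distant bump $k$ makes it negative.

Conversely, suppose that $d^2-d-1\ge0$. The choice $\kappa=(1+t^2)^b$ gives (20), and

$$\psi'-\frac{\kappa'^2}{4\kappa}=(1+t^2)^{b-2}\left[d+1-2b-\left(5b^2-2(d+2)b+d+1\right)t^2\right].$$

The stated $b$ makes the coefficient of $t^2$ vanish, and $b\le(d+2)/5<d/2$. Thus (18) holds. The inequality $2b<d$ also gives integrability of $\psi f$ and $\chi f$, and $tK\to0$ at both ends. So (20) is a canonical rule satisfying (6). □

In particular, for Cauchy errors every rule has two solutions on some admissible straight-line data set.

Above the threshold, the price of uniqueness can be small. For non-grouped data, the classical efficiency $(E\psi V')^2/(E\psi^2\,EV'^2)$ of the coefficient estimates under (20) is

$$\frac{\mathrm B\left(\frac32,\frac d2+1-b\right)^2}{\mathrm B\left(\frac32,\frac d2+1\right)\mathrm B\left(\frac32,\frac d2+1-2b\right)},$$

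where $\mathrm B$ is the beta function. This is about $0.90$ for $d=3$ and $0.94$ for $d=4$. The corresponding values for least squares are $0.50$ and $0.70$.

We turn to the direct extension of the normal EM equations to other errors.

**Corollary 2.** *Let $f$ be positive and continuous, with mean zero and variance one. The rule $(t,\,t^2-1)$ has exactly one solution on every admissible data set if and only if the Stein kernel of $f$ is a polynomial of degree at most two. Otherwise some admissible data set has two solutions. For symmetric $f$, the condition means that $f$ is normal or a rescaled Student density with $d>2$.*

**Proof.** If there is never more than one solution, Theorem 1 gives

$$t^2-1=c_1(t^2-\kappa)+c_0t,\qquad c_1\ne0,$$

where $\kappa$ is the Stein kernel. So $\kappa$ has degree at most two.

Conversely, let $\kappa=At^2+Bt+C$. This function is positive, so $A\ge0$, $C>0$ and $B^2\le4AC$. Fubini's theorem gives $E\kappa=E\nu^2=1$, whence $A+C=1$. Therefore $t^2-\kappa=C(t^2-1)-Bt$, and the rule is equivalent to a canonical one. Moreover,

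$$\frac{\kappa'^2}{4\kappa}\le A<1=\psi'.$$

Thus (6) holds strictly, and Theorem 2 applies.

Finally, $f\propto\kappa^{-1}\exp\left(-\int_0^ts\,\kappa(s)^{-1}ds\right)$, and symmetry means $B=0$. The case $A=0$ gives the normal law. The case $0<A<1$ gives the Student law with $d=1+1/A$. □

Two-moment imputation can thus have several equilibria even for logistic or Laplace errors. By the remark in Section 3, this can persist in the population equations of a correctly specified model.

Two last examples show that unimodality is neither necessary nor sufficient for (1).

For the first, take $\psi(t)=t$ and $\sqrt{\kappa(t)}=1+(2\omega)^{-1}\cos\omega t$, with $\omega\ge1$. Define $f$ by the formula at the end of the preceding proof. Since $|(\sqrt\kappa)'|\le1/2$, condition (6) holds strictly. However, $V'=(t+\kappa')/\kappa$ alternates in sign at the points of $(-1,1)$ where $\sin\omega t=\pm1$. The number of modes can therefore be arbitrarily large.

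For the second, take $f\propto e^{-\varepsilon t^2}/(1+t^2)$. This density is symmetric and unimodal, with moments of all orders. A test function that violates (1) for the Cauchy law still violates it when $\varepsilon>0$ is small. Hence no rule always gives a unique solution, although this density belongs to the class considered in [16].

## 7. Concluding remarks

When the scale is known, any strictly increasing score gives at most one solution of the coefficient equations on a design of full rank. When nothing is grouped, least squares and the residual variance serve for any error law of finite variance. The obstruction found here comes from having both grouping and an unknown scale. For positive analytic densities, inequality (1) says exactly when it can be overcome, and the proof supplies the equations.

The error shape has been assumed known throughout. The impossibility statements concern unbiased equations of the form (3). They do not cover biased procedures such as those of [16,19], or methods which use the unobserved cells of the grouping. Global convergence has been proved for the damped iteration (16), and no claim is made for the undamped one. It remains to find, for a given grouping, the most efficient rule among those satisfying (6).
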